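# Stacked Score Smoothing: Finite-Sample Domination of Local Polynomial Regression with Epanechnikov-Type Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local composite quantile regression and its successors improve on local polynomial regression when the errors are not normal. Their guarantees against doing worse are asymptotic and depend on modelling assumptions. We show that the guarantee can be exact.

Risk is squared error summed over the design points, conditional on a random design with a continuous positive density on a cube. The degree and dimension are arbitrary. The equivalent kernel must not be positive definite, which covers the Epanechnikov, biweight and triweight kernels. Bandwidths are small, with at least a large multiple of $\log n$ points per window.

Outside a set of designs of probability at most $n^{-2}$, we construct an estimator whose risk never exceeds that of local polynomial regression with a given bandwidth. This holds for every regression function and all independent mean-zero errors with finite variances. A second estimator does this simultaneously for every bandwidth in a finite grid, under explicit bounds on the grid and on the ratio of the largest to the average error variance.

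For Hölder regression functions and suitable bandwidth sequences, both estimators asymptotically replace the error variance by the inverse Fisher information. For this the errors need more than two moments, and a conditional law that is either smooth in the covariate or symmetric and continuous in it. Lower bounds show that the second result needs a restriction on the variances, and that its restriction on the smallest bandwidth is sharp up to constants.

**Key words and phrases:** Adaptive estimation; Bandwidth selection; Inadmissibility; Local polynomial regression; Oracle inequality

## 1 Introduction

We study the regression model

$$Y_i=m(t_i)+e_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $t_i\in[0,1]^d$. Given the design, the errors are independent with mean zero and finite variances $\sigma_i^2$. Their laws may all differ. With $\mu=(m(t_1),\dots,m(t_n))^T$, the risk of a vector of fitted values is

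$$R(\hat m)=E\{\|\hat m-\mu\|^2\mid t_1,\dots,t_n\}.$$

Local polynomial regression (Fan & Gijbels 1996) needs no model for the errors, but it is inefficient when they are not normal. Kai, Li & Zou (2010) asked for an alternative that is both efficient and safe: it should gain for non-normal errors and lose little in the worst case. They proposed local composite quantile regression (CQR) for $e_i=\sigma(t_i)\epsilon_i$ with symmetric $\epsilon_i$. With nine quantiles it gains 52% for $t_3$ errors and loses about 3% for normal errors. Without symmetry it can be inconsistent for $m$.

Later work increased the gain. Linton & Xiao (2007), Zhao & Xiao (2014) and Jin, Su & Xiao (2015) attain or approach the Fisher information bound under structural assumptions on the errors. The strongest result we know is that of Young, Shah & Samworth (2026), whose outrigger estimator needs neither symmetry nor independence of errors and covariates. Under smoothness and moment conditions, and given a consistent estimate of the conditional score, its local worst-case risk is asymptotically at most that of local polynomial regression.

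These comparisons are limits taken within regularity classes. They leave open whether efficiency can be had with no loss at all at the sample size in hand, even when the assumptions behind the gain are false. We answer this question for the risk $R$, under conditions (A) and (B) below on the design and the kernel, and for bandwidths in the range (2.1).

- **Exact safety.** For a given bandwidth we construct an estimator that dominates local polynomial regression throughout model (1.1). Nothing is assumed about $m$, and nothing further about the errors.

- **Exact safety against an oracle.** A second estimator dominates local polynomial regression at all bandwidths of a finite grid, and hence at the one an oracle would select. The oracle inequality has leading constant one and a negative remainder, provided that the grid is not too large or too wide and the error variance is not too concentrated.

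- **Efficiency.** Under the further conditions (C) and (D), the same estimators do at least as well asymptotically as local likelihood with known error law.

- **Limits.** Under identically distributed errors, windows of sizes $k_1<k_2$, with $k_2/n$ small, can be dominated together if $k_2\le ck_1^2$, and cannot if $k_2\ge Ck_1^2$. Under unrestricted heteroscedasticity, widely separated bandwidths cannot even be matched within a constant factor.

We use several earlier ideas. Cohen (1966) characterized the admissible linear smoothers for homoscedastic normal errors. Cline (1988) showed that a kernel whose Fourier transform takes negative values is inadmissible in density estimation. Our first step exploits the same defect, but must do so for all variance patterns at once, on an irregular design and up to the boundary. We then spend the risk saved on stacking (Breiman 1996) with cross-fitted scores (Schick 1986). Centring the scores over a wider window is the outrigger idea of Young et al. (2026).

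Sharp oracle inequalities for linear smoothers are known for Gaussian noise, with positive remainders (Bellec 2018, Bellec & Yang 2020). Leave-one-out averaging is known to be asymptotically optimal under heteroscedasticity and higher moment conditions (Hansen & Racine 2012). Lemma 5.1 gives us a finite-sample analysis with only second moments.

Section 2 treats a given bandwidth and section 3 a grid. Section 4 gives the impossibility results. All proofs are in section 5.

## 2 Estimation with a given bandwidth

Let $A_hY$ be the local polynomial fit of degree $p\ge0$ with kernel $K$ and bandwidth $h$, and put $k=k_h=nh^d$. Let $P(x)$ list the monomials of degree at most $p$, starting with 1. The equivalent kernel is

$$K^*(x)=P(0)^T\Big(\int PP^TK\Big)^{-1}P(x)K(x),$$

and we put $\nu=\int (K^*)^2$. We assume throughout that $n\ge2$ and that the following conditions hold.

**(A)** The $t_i$ are independent draws from a continuous positive density $f_T$ on $[0,1]^d$.

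**(B)** $K$ is a continuous even probability density, supported in $[-1,1]^d$ and maximal at 0. The function $K^*$ is not positive definite.

**Remark 1.** Condition (B) holds for every $p$ and $d$ for the Epanechnikov, biweight and triweight kernels, in product or spherical form. On a coordinate axis, $K^*$ is a nonzero polynomial on an interval about 0 and vanishes outside it. It is therefore $C^\infty$ near 0 but not everywhere. This is impossible for a positive definite function, since smoothness at 0 gives its spectral measure moments of all orders.

Write $u_j$ for the $j$th coordinate vector of $\mathbb R^n$, $|\cdot|$ for the maximum norm on $\mathbb R^d$, and

$$\bar\sigma^2=n^{-1}\sum_i\sigma_i^2,\qquad \sigma_{\max}^2=\max_i\sigma_i^2.$$

Unless stated otherwise, constants are positive and depend only on $K,p,d,f_T$.

**Proposition 2.1.** *Under (A) and (B) there are constants $c_0\le1\le C_0$, $c_1$, $C_1$, and sets $\Omega_n$ of designs of probability at least $1-n^{-2}$, with the following property. On $\Omega_n$, whenever*

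$$h\le c_1,\qquad nh^d\ge C_1\log n, \tag{2.1}$$

*we have $k\ge8C_0$, and there is a matrix $\tilde A_h$, constructed from the design, such that for all $x\in\mathbb R^n$ and all $i,j$,*

$$\|(I-\tilde A_h)x\|\le\|(I-A_h)x\|, \tag{2.2}$$

$$\|\tilde A_hu_j\|^2+c_0/k\le\|A_hu_j\|^2\le C_0/k, \tag{2.3}$$

$$|(\tilde A_h)_{ij}|\le (C_0/k)\,1\{|t_i-t_j|\le C_0h\}. \tag{2.4}$$

Any linear smoother has risk $R(AY)=\|(I-A)\mu\|^2+\sum_j\sigma_j^2\|Au_j\|^2$. Hence

$$R(\tilde A_hY)\le R(A_hY)-c_0\bar\sigma^2h^{-d}. \tag{2.5}$$

We use this margin to pay for a nonlinear correction.

Enumerate as $\Phi_1,\Phi_2,\dots$ the functions $(t,y)\mapsto t^\gamma\tanh(ay+b)$, where $t^\gamma$ is a monomial and $a,b$ are rational. Up to centring and scaling, $\tanh(ay+b)$ is a smoothed derivative of a check loss. Linear combinations are thus composite quantile scores whose weights vary with $t$.

Fix a power of two $Q\ge2$. For $q\in\{2,4,8,\dots,Q\}$, divide the indices into folds according to their residue modulo $q$. For a fold $V$, define two orthogonal projections on $\mathbb R^{V^c}$. The first, $\Pi$, projects onto piecewise polynomials of degree $p+1$ on the partition of $[0,1]^d$ into cubes of side $1/\lceil 1/h\rceil$. The second, $\Pi^+$, uses cubes of side $1/\lceil 1/(qh)\rceil$. With residuals $\hat e=(I-\Pi)Y_{V^c}$, set

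$$G_{h,q}(\Phi)_i=\sum_{j\notin V}(\tilde A_h)_{ij}\big[(I-\Pi^+)\{\Phi(t_l,\hat e_l)\}_{l\notin V}\big]_j,\qquad i\in V. \tag{2.6}$$

Let $\mathcal G_h$ be the span of the vectors $G_{h,q}(\Phi_l)$ with $l\le q$ and $q\in\{2,4,8,\dots,Q\}$. There are fewer than $2Q$ of them. The *stacked score smoother* is $\hat m_h=\tilde A_hY+\hat g$, where

$$\hat g=\arg\min_{g\in\mathcal G_h}\Big\{\|Y-\tilde A_hY-g\|^2+\omega\|g\|_\infty^2\Big\},\qquad \omega=2Q^3k/c_0. \tag{2.7}$$

### 2.1 Finite-sample properties

**Theorem 2.2.** *Assume (A), (B) and (2.1). On $\Omega_n$, for every $m$ and all independent mean-zero errors with finite variances,*

$$R(\hat m_h)\le R(A_hY)-\tfrac12c_0\bar\sigma^2h^{-d}.$$

The set $\Omega_n$ and the range (2.1) do not depend on $m$ or on the errors. The theorem therefore covers discontinuous regression functions, skewed or discrete errors, and arbitrary heteroscedasticity. The improvement is strict unless there is no noise.

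### 2.2 Asymptotic properties

For efficiency we add two conditions.

**(C)** The function $m$ ranges over a fixed Hölder ball of order $\beta\in(0,p+1]$. As $n\to\infty$,

$$nh^{2\beta+d}=O(1),\qquad nh^d/\log n\to\infty,\qquad Q\to\infty,\qquad Q=O(\log n).$$

**(D)** The error $e_i$ has law $F_{t_i}$, where $t\mapsto F_t$ is weakly continuous and $\sup_t\int|y|^rdF_t<\infty$ for some $r>2$. In addition, one of the following holds:

1. every $F_t$ is symmetric about zero;
2. for all $a,b$, the function $t\mapsto\int\tanh(ay+b)\,dF_t(y)$ is $p+1$ times continuously differentiable on $[0,1]^d$.

For $e_i=\sigma(t_i)\epsilon_i$, the first case covers symmetric $\epsilon$ with merely continuous $\sigma$, as in Kai et al. (2010). The second covers asymmetric $\epsilon$ with positive $\sigma\in C^{p+1}$.

Define the Fisher information $\mathcal I(t)$ by

$$1/\mathcal I(t)=\inf\Big\{\int\psi^2dF_t:\ \psi\in C_c^1(\mathbb R),\ \int\psi'dF_t=1\Big\}. \tag{2.8}$$

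It equals $\int (f_t')^2/f_t$ when $F_t$ has an absolutely continuous density $f_t$, and is infinite otherwise (Huber 1964).

**Theorem 2.3.** *Under (A)–(D), for almost every design sequence,*

$$\limsup_{n\to\infty}\ \sup_m\ h^d\big\{R(\hat m_h)-\|(I-A_h)\mu\|^2\big\}\le\nu\int_{[0,1]^d}\frac{dt}{\mathcal I(t)}. \tag{2.9}$$

For $A_hY$ the corresponding limit is $\nu\int\sigma^2(t)\,dt$, where $\sigma^2(t)$ is the variance of $F_t$. The bound thus keeps the squared bias of local polynomial regression and replaces $\sigma^2(t)$ by $1/\mathcal I(t)$. This is the variance of local likelihood with known error law.

## 3 Estimation over a grid of bandwidths

Let $\mathcal H$ be a set of $M$ bandwidths satisfying (2.1). Write $h_*$ for the smallest, and put $k_*=nh_*^d$ and $\alpha=2C_0/k_*$. Define $B_h$ by

$$I-B_h=\Lambda_h(I-\tilde A_h),\qquad \Lambda_h=\operatorname{diag}\Big\{\frac{1-\alpha}{1-(\tilde A_h)_{ii}}\Big\}. \tag{3.1}$$

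Every $B_h$ has constant diagonal $\alpha$. Differences of residual sums of squares are then unbiased for differences of risks, whatever the variances.

Put $\lambda=c_0/(8Q)$ and $\hat s=\min_{h\in\mathcal H}\|Y-B_hY\|^2$. Over probability vectors $w$ on $\mathcal H$ and $g\in\sum_h\mathcal G_h$, minimize

$$\Big\|Y-\sum_hw_hB_hY-g\Big\|^2+\lambda\hat s\sum_h\frac{w_h}{k_h}. \tag{3.2}$$

This is a convex quadratic program. Its fitted vector $\hat m_{\mathcal H}=\sum_h\hat w_hB_hY+\hat g$ is unique.

### 3.1 Finite-sample and asymptotic properties

**Theorem 3.1.** *Assume (A) and (B), and that every $h\in\mathcal H$ satisfies (2.1). On $\Omega_n$, for every $m$, all independent mean-zero errors with finite variances, and every $h\in\mathcal H$,*

$$R(\hat m_{\mathcal H})\le R(A_hY)-\frac{c_0\bar\sigma^2}{2h^d}+C\Big\{MQ^3\sigma^2_{\max}+\frac{\bar\sigma^2}{nh_*^{2d}}\Big\}. \tag{3.3}$$

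*In particular, there is a constant $c$ such that, if $\bar h=\max\mathcal H$ satisfies*

$$MQ^3\bar h^d\sigma_{\max}^2\le c\bar\sigma^2\qquad\text{and}\qquad \bar h^d\le c\,nh_*^{2d}, \tag{3.4}$$

*then*

$$R(\hat m_{\mathcal H})\le\min_{h\in\mathcal H}R(A_hY).$$

The estimator uses no knowledge of the variances.

**Theorem 3.2.** *Let the grids $\mathcal H=\mathcal H_n$ satisfy (2.1), and suppose (A)–(D) hold for a sequence $h=h_n\in\mathcal H_n$. If $MQ^3+(nh_*^{2d})^{-1}=o(h^{-d})$, then for almost every design sequence (2.9) holds with $\hat m_{\mathcal H}$ in place of $\hat m_h$.*

### 3.2 Asymptotic relative efficiency

Take $d=p=1$. Let $\mathcal H$ consist of the integer powers of $1+1/\log n$ in $[n^{-1/2},n^{-1/10}]$, and let $Q$ be the largest power of two not exceeding $\log n$. Then $MQ^3=O(\log^5n)$. Beyond a sample size depending only on $K$ and $f_T$, condition (3.4) holds for all errors with $\sigma_{\max}^2\le n^{1/11}\bar\sigma^2$.

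Now suppose that $m\in C^2$ is not linear and that $e_i=\sigma(t_i)\epsilon_i$ satisfies (D). Here $\sigma>0$, and $\epsilon$ has variance one and Fisher information $\mathcal I_\epsilon$. For $h\sim an^{-1/5}$, the usual bias expansion (Fan & Gijbels 1996) gives

$$n^{-1/5}R(A_hY)\to b\,a^4+v/a,$$

where $b=\frac14(\int x^2K)^2\int(m'')^2f_T$ and $v=\nu\int\sigma^2$. Theorem 3.2 gives, for every $a>0$,

$$\limsup n^{-1/5}R(\hat m_{\mathcal H})\le b\,a^4+v/(a\mathcal I_\epsilon).$$

Minimizing each expression over $a$ shows that the asymptotic relative efficiency (ARE) against optimally tuned local linear regression is at least $\mathcal I_\epsilon^{4/5}$.

For local CQR with $q$ quantiles, Kai et al. (2010) obtain the ARE $R_1(q)^{-4/5}$, where $R_1(q)$ is the variance of its standardized influence function. When $\mathcal I_\epsilon<\infty$, that function has covariance one with the location score, so $R_1(q)\ge1/\mathcal I_\epsilon$. The new bound is therefore at least as large for every $q$.

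**Table 1.** ARE relative to local linear regression. The CQR values are from Table 1 of Kai et al. (2010).

| Error law | CQR, $q=9$ | CQR, best tabulated $q$ | Lower bound for $\hat m_{\mathcal H}$ |
|---|---|---|---|
| Normal | 0.966 | 0.998 | 1 |
| Laplace | 1.155 | 1.741 | 1.741 |
| $t_3$ | 1.524 | 1.597 | 1.741 |
| $t_4$ | 1.238 | 1.265 | 1.330 |

## 4 Limits of safety and counterexamples

The next theorem concerns the two restrictions in (3.4). It applies to all estimators.

**Theorem 4.1.** *Assume (A) and (B), let the design lie in $\Omega_n$, and let $h_1<h_2$ satisfy (2.1). Put $R_*=\min\{R(A_{h_1}Y),R(A_{h_2}Y)\}$.*

*(a) Suppose an estimator has risk at most $R_*$ for every $m$ and all independent, identically distributed, bounded symmetric errors, including zero errors. Then $h_2^d\le Cnh_1^{2d}$.*

*(b) For every estimator $\hat m$ there are a function $m$ and independent bounded mean-zero errors for which $R(\hat m)>0$ and $R(\hat m)\ge c(h_2/h_1)^{1/2}R_*$.*

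Part (a) matches the second condition in (3.4): the largest window can contain at most a constant times the square of the number of points in the smallest. Part (b) shows that Theorem 2.2 cannot be extended to widely separated bandwidths without restricting the errors.

The kernel condition also reflects a real obstruction, at least for a periodic design.

**Proposition 4.2.** *Let $t_i=i/n$ on the circle of length one, $p\le1$ and $h<1/2$. Let $K$ be as in (B), except that it is positive definite, as the triangular kernel is. Assume $K\{1/(nh)\}>0$. If $R(\hat m)\le R(A_hY)$ for every $m$ under standard normal errors, then $\hat m=A_hY$ Lebesgue almost everywhere. Such an estimator gains nothing for any error law with a density.*

## 5 General inequalities and proofs

### 5.1 The linear improvement

For each $\eta_0>0$ there is a $C$ such that, with probability at least $1-n^{-2}$, every box $J\subset[0,1]^d$ of volume at least $C\log n/n$ contains between $(1-\eta_0)n\int_Jf_T$ and $(1+\eta_0)n\int_Jf_T$ design points. This follows from Chernoff's inequality, a union bound over boxes with corners on a grid of mesh $n^{-2}$, and inner and outer approximation. We take this event, with $\eta_0$ small, as $\Omega_n$.

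Write $\approx$ for equality up to a uniform error that can be made smaller than any prescribed constant by the choice of $\eta_0,c_1,C_1$. Only finitely many such requirements occur in Proposition 2.1 and Theorem 4.1. When $h\to0$ and $k/\log n\to\infty$, these errors are almost surely $o(1)$ by the Borel–Cantelli lemma. The same counting bounds then hold for each fold and its complement, for each fixed $q$.

Call a matrix *local* if its entries are bounded by $C/k$ and vanish when $|t_i-t_j|>Ch$. On $\Omega_n$, sums and products of local matrices are local. A local matrix has bounded operator norm and squared column norms $O(1/k)$.

Drop the subscript $h$, and put $x_{ij}=(t_j-t_i)/h$. Then

$$A_{ij}=k^{-1}P(0)^T\hat S_i^{-1}P(x_{ij})K(x_{ij}),\qquad \hat S_i=k^{-1}\sum_j(PP^TK)(x_{ij}).$$

Riemann sums give $\hat S_i\approx f_T(t_i)\int_{t_i+hx\in[0,1]^d}PP^TK\,dx$. Since $K(0)>0$, the eigenvalues of these matrices are bounded away from zero and infinity. Hence $A$ is local, and for some $\eta_1\in(0,1]$,

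$$A_{ij}\ge c/k\qquad\text{if }|t_i-t_j|\le\eta_1h. \tag{5.1}$$

Let $\rho(t)$ be the distance from $t$ to the boundary of the cube. We also obtain

$$kf_T(t_i)A_{ij}\approx K^*(x_{ij})\quad\text{if }\rho(t_i)\ge h,\qquad kf_T(t_j)\|Au_j\|^2\approx\nu\quad\text{if }\rho(t_j)\ge2h. \tag{5.2}$$

**Proof of Proposition 2.1.** We shall set $I-\tilde A=U(I-A)$ for a contraction $U$, which gives (2.2). For a local matrix $X$, define

$$\ell_j(X)=\langle Au_j,X(I-A)u_j\rangle.$$

If $U=I-\theta X$, the first-order change in the squared norm of column $j$ is $2\theta\ell_j(X)$. We must make it negative for every $j$.

*Step 1: interior columns.* By (B), there are distinct points $x_1,\dots,x_J$ for which the matrix $\{K^*(x_a-x_b)\}$ has a negative eigenvalue $-\gamma$, with eigenvector $z$. Delete the points with $z_a=0$, and translate so that $x_1=0$. We still have $\sum_aK^*(x_b-x_a)z_a=-\gamma z_b$ for each remaining $b$.

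Take a small constant $\eta\in(0,1)$. For $s\in\eta h\mathbb Z^d$, the cubes $D_{s,a}=s+hx_a+[0,\eta h)^d$ are disjoint as $a$ varies. Retain those $s$ for which all these cubes lie in $[h,1-h]^d$. Define $v_s\in\mathbb R^n$ by

$$v_{s,i}=\sum_az_a1\{t_i\in D_{s,a}\}.$$

For $t_j\in D_{s,b}$, formula (5.2) and the counting bound give

$$\eta^{-d}(A^Tv_s)_j\approx-\gamma z_b,$$

up to a further error that tends to zero with $\eta$, by uniform continuity of $K^*$. Choosing first $\eta$ and then the accuracy of the approximations, we obtain $v_{s,j}(A^Tv_s)_j\le-c$ on the support of $v_s$.

Each index belongs to at most $J$ supports. Thus $N=k^{-1}\sum_sv_sv_s^T$ is local and positive semidefinite, and

$$\ell_j(N)=k^{-1}\sum_s\big\{v_{s,j}(A^Tv_s)_j-(A^Tv_s)_j^2\big\}.$$

Put $L=2+\max_a|x_a|$. If $\rho(t_j)\ge Lh$, then $t_j\in D_{s,1}$ for a retained $s$. Therefore

$$\ell_j(N)\le-(c/k)\,1\{\rho(t_j)\ge Lh\}\qquad\text{for all }j. \tag{5.3}$$

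*Step 2: boundary columns.* A skew-symmetric matrix moves part of this gain to the boundary. For a constant $\Gamma$, put

$$\phi_j=\exp\big[\Gamma\min\{\rho(t_j)/h,\,L+1\}\big],\qquad W_{ij}=k^{-1}(\phi_j-\phi_i)1\{|t_i-t_j|\le\eta_1h\}.$$

The matrix $W$ is local and skew-symmetric, so $\ell_j(W)=\sum_iA_{ij}W_{ij}$.

Suppose $\rho(t_j)<Lh$. Moving each coordinate of $t_j$ in the direction of $1/2$ by an amount in $[\eta_1h/2,\eta_1h]$ sweeps out a cube that contains at least $ck$ design points. When $c_1$ is small, each such point $t_i$ has $\phi_i\ge e^{\Gamma\eta_1/2}\phi_j$. By (5.1),

$$\ell_j(W)\le(\phi_j/k)\big(C-ce^{\Gamma\eta_1/2}\big)\le-1/k$$

for a large enough $\Gamma$. For all $j$ we have $|\ell_j(W)|\le C_\Gamma/k$. Together with (5.3), this gives constants $\varepsilon,c'>0$ such that

$$\ell_j(N+\varepsilon W)\le-c'/k\qquad\text{for all }j.$$

*Step 3: the contraction.* Set

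$$U=(I-\theta N)(I-\theta\varepsilon W+\theta^2\varepsilon^2W^2).$$

For a small constant $\theta$, the first factor is a contraction. The second is a normal matrix. An eigenvalue $\mathrm ix$ of $\theta\varepsilon W$ gives it an eigenvalue of squared modulus $1-x^2+x^4\le1$. Hence $\|U\|\le1$.

Moreover $U=I-\theta(N+\varepsilon W)+\theta^2X_\theta$, with $X_\theta$ local uniformly in $\theta\le1$. Thus $\tilde A=A+(I-U)(I-A)$ is local, and

$$\|\tilde Au_j\|^2\le\|Au_j\|^2-2\theta c'/k+C\theta^2/k.$$

Fixing $\theta$ small proves (2.2)–(2.4). Finally, enlarge $C_1$ so that $k\ge8C_0$. ∎

### 5.2 Two second-moment inequalities

Given a partition $V_1,\dots,V_Q$ of the indices, call a random vector *cross-fitted* if its coordinates in $V_l$ depend only on responses outside $V_l$. The vectors (2.6) are bounded for each $n$. They are cross-fitted for the partition modulo $Q$, because $q$ divides $Q$.

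**Lemma 5.1.** *In model (1.1), let $\mathcal G$ be the span of $L$ cross-fitted vectors.*

*(a) There is a random variable $\chi$ with $E\chi^2\le QLn\bar\sigma^2$ such that $|\langle e,g\rangle|\le\chi\|g\|_\infty$ for all $g\in\mathcal G$.*

*(b) Let $\mathcal D$ be a nonrandom linear space of matrices with zero diagonal, of dimension at most $M$. There is a random variable $\chi$ with $E\chi^2\le Q(M+L)\sigma_{\max}^2$ such that, for all $D\in\mathcal D$, $g\in\mathcal G$ and $\tau\in(0,1]$, the vector $\Delta=DY+g$ satisfies*

$$2\langle e,\Delta\rangle-\|\Delta\|^2\le\frac{4\chi^2}{\tau}+\tau\sum_je_j^2\|Du_j\|^2. \tag{5.4}$$

*Proof.* Both parts use the following fact. Suppose a vector has independent centred coordinates with variances at most $v$. Then its projection onto an independent subspace of dimension at most $L$ has expected squared length at most $Lv$.

(a) Write $e_i=\sigma_i\epsilon_i$, with $\epsilon_i=0$ if $\sigma_i=0$. The vectors $(\sigma_ig_i)_{i\in V_l}$ form a space of dimension at most $L$ that is independent of $\epsilon_{V_l}$. Let $\chi_l$ be the length of the projection of $\epsilon_{V_l}$ onto it. By the Cauchy–Schwarz inequality,

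$$\langle e,g\rangle^2\le\sum_l\chi_l^2\sum_i\sigma_i^2g_i^2\le n\bar\sigma^2\|g\|_\infty^2\sum_l\chi_l^2.$$

(b) Let $S$ be a uniformly distributed subset of the indices, and let $E_S$ average over $S$ alone. Define

$$\Delta^S=D\mu+2\sum_{j\notin S}e_jDu_j+g.$$

Since $D_{ii}=0$, we have $E_S[1\{i\in S\}\Delta_i^S]=\Delta_i/2$. Also $\Delta^S-\Delta$ is the sum of the vectors $e_jDu_j$ with independent random signs. Hence

$$\langle e,\Delta\rangle=2E_S\sum_l\sum_{i\in S\cap V_l}e_i\Delta_i^S,\qquad E_S\|\Delta^S\|^2=\|\Delta\|^2+\sum_je_j^2\|Du_j\|^2.$$

Fix $S$ and $l$. As $D$ and $g$ vary, the restrictions of $\Delta^S$ to $S\cap V_l$ form a space of dimension at most $M+L$. This space is determined by the errors outside $S\cap V_l$. Let $\chi_{S,l}$ be the length of the projection of $e_{S\cap V_l}$ onto it, and put $\chi^2=E_S\sum_l\chi_{S,l}^2$. The bound on $E\chi^2$ follows, and

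$$2\langle e,\Delta\rangle\le4\chi\,(E_S\|\Delta^S\|^2)^{1/2}\le4\chi^2/\tau+\tau E_S\|\Delta^S\|^2.$$

Since $\tau\le1$, this gives (5.4). ∎

### 5.3 Safety

**Proof of Theorem 2.2.** Let $g_0$ be a combination of the vectors spanning $\mathcal G_h$ with nonrandom coefficients. Cross-fitting gives $E\langle e,g_0\rangle=0$. Comparing $\hat g$ with $g_0$ in (2.7) yields

$$\|\hat m_h-\mu\|^2\le\|\tilde A_hY+g_0-\mu\|^2+\omega\|g_0\|_\infty^2-2\langle e,g_0\rangle+\big\{2\langle e,\hat g\rangle-\omega\|\hat g\|_\infty^2\big\}.$$

By Lemma 5.1(a), the term in braces is at most $\chi^2/\omega$, where $E\chi^2\le2Q^2n\bar\sigma^2$. Therefore

$$R(\hat m_h)\le R(\tilde A_hY+g_0)+\omega E\|g_0\|_\infty^2+\frac{c_0\bar\sigma^2}{Qh^d}. \tag{5.5}$$

Take $g_0=0$, and use (2.5) and $Q\ge2$. ∎

**Proof of Theorem 3.1.** We have $\alpha\le1/4$ and $|(\tilde A_h)_{ii}|\le\alpha/2$. The diagonal entries of $\Lambda_h$ therefore lie in $[1-2\alpha,1-\alpha/2]$. In particular, the off-diagonal entries of $B_h$ are no larger in absolute value than those of $\tilde A_h$. Proposition 2.1 gives

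$$\|(I-B_h)\mu\|\le(1-\alpha/2)\|(I-A_h)\mu\|,\qquad \|B_hu_j\|^2\le\alpha^2+\|A_hu_j\|^2-c_0/k_h. \tag{5.6}$$

Fix $h\in\mathcal H$ and put $z=B_hY-\mu$. For a probability vector $w$, let

$$D_w=\sum_{h'}w_{h'}B_{h'}-B_h,\qquad \kappa(w)=\sum_{h'}w_{h'}/k_{h'}.$$

The matrix $D_w$ has zero diagonal. By (2.3) and convexity, $\|D_wu_j\|^2\le2C_0\{\kappa(w)+1/k_h\}$. Lemma 5.1(b) therefore supplies $\chi$, with $E\chi^2\le3MQ^2\sigma_{\max}^2$, such that every $\Delta=D_wY+g$ satisfies

$$2\langle e,\Delta\rangle-\|\Delta\|^2\le4\chi^2/\tau+2C_0\tau\|e\|^2\{\kappa(w)+1/k_h\}. \tag{5.7}$$

We first compare $\hat s$ with $\|e\|^2$. Let $h'$ attain the minimum defining $\hat s$. Apply (5.7) with $\Delta=(B_{h'}-B_h)Y$ and $\tau=1$. Since $k_*\ge8C_0$, it gives $\|e-\Delta\|^2\ge\|e\|^2/2-4\chi^2$. But $e-\Delta=(Y-B_{h'}Y)+z$. Combining this with $\hat s\le\|e-z\|^2$, we get

$$\|e\|^2\le4\hat s+4\|z\|^2+8\chi^2,\qquad \hat s\le2\|e\|^2+2\|z\|^2. \tag{5.8}$$

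Now let $f=B_hY+g_0$, with $g_0$ as in the previous proof, and put $\Delta=\hat m_{\mathcal H}-f$. By first-order optimality, the criterion (3.2) at $f$ exceeds its minimum by at least $\|\Delta\|^2$. Equivalently,

$$\|\hat m_{\mathcal H}-\mu\|^2\le\|f-\mu\|^2+\lambda\hat s\{1/k_h-\kappa(\hat w)\}+2\langle e,\Delta\rangle-\|\Delta\|^2.$$

Apply (5.7) with $\tau=\lambda/(8C_0)$. By (5.8) and $\kappa(\hat w)\le1/k_*$,

$$\tfrac14\lambda\|e\|^2\kappa(\hat w)\le\lambda\hat s\,\kappa(\hat w)+\lambda(\|z\|^2+2\chi^2)/k_*.$$

The terms in $\hat s\,\kappa(\hat w)$ cancel. Bounding the remaining $\hat s$ by (5.8), we obtain

$$\|\hat m_{\mathcal H}-\mu\|^2\le\|f-\mu\|^2+\frac{3\lambda\|e\|^2}{k_h}+\frac{3\lambda\|z\|^2}{k_*}+\frac{C\chi^2}{\lambda}.$$

Taking expectations,

$$R(\hat m_{\mathcal H})\le R(B_hY+g_0)+\frac{3\lambda\bar\sigma^2}{h^d}+\frac{3\lambda}{k_*}R(B_hY)+CMQ^3\sigma_{\max}^2. \tag{5.9}$$

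Take $g_0=0$ and insert (5.6). The coefficient of $\|(I-A_h)\mu\|^2$ is $(1+3\lambda/k_*)(1-\alpha/2)^2\le1$. The variance part of $3\lambda R(B_hY)/k_*$ is at most $\lambda\bar\sigma^2h^{-d}+n\alpha^2\bar\sigma^2$. Thus

$$R(\hat m_{\mathcal H})\le R(A_hY)-(c_0-4\lambda)\bar\sigma^2h^{-d}+2n\alpha^2\bar\sigma^2+CMQ^3\sigma_{\max}^2.$$

Since $4\lambda\le c_0/2$ and $n\alpha^2=4C_0^2/(nh_*^{2d})$, this proves (3.3). Under (3.4) with $c$ small, the remainder in (3.3) is nonpositive for every $h\in\mathcal H$. ∎

### 5.4 Efficiency

In this subsection constants may also depend on the Hölder ball, the sequence $h$ and the family $(F_t)$. All bounds are uniform in $m$. We may assume $r\le4$.

**Lemma 5.2.** *Assume (A)–(D). For almost every design sequence and every $\delta>0$, there are a fixed power of two $q$ and a fixed $\Phi\in\operatorname{span}(\Phi_1,\dots,\Phi_q)$ such that $G=G_{h,q}(\Phi)$ satisfies*

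$$R(\tilde A_hY-G)\le\|(I-A_h)\mu\|^2+h^{-d}\Big\{\nu\int\frac{dt}{\mathcal I(t)}+\delta+o(1)\Big\},$$

$$kE\|G\|_\infty^2=O(h^{-2d/r}).$$

*Proof.* Write $E_t$ and $\operatorname{Var}_t$ for moments under $y\sim F_t$, and fix $\eta\in(0,1)$.

*Step 1: choice of $\Phi$.* By (2.8) and weak continuity, $1/\mathcal I$ is upper semicontinuous. Smooth truncations of $\psi(y)=y$ show that it is bounded by $\sigma^2(t)$. Choose a continuous function $v>1/\mathcal I$ with $\int v\le\int1/\mathcal I+\eta$.

At a given $t$, take $\psi\in C_c^1$ with $E_t\psi'=1$ and $E_t\psi^2<v(t)$. Let $\varphi$ be a smooth compactly supported truncation of $y$, minus $\psi$. If the truncation level is high enough, then

$$|E_t\varphi'|<\eta,\qquad \operatorname{Var}_t\{y-\varphi(y)\}<v(t). \tag{5.10}$$

We have $\varphi(y)=\frac12\int\varphi'(x)\operatorname{sign}(y-x)\,dx$. Replace the sign function by $\tanh\{a(y-x)\}$ with $a$ large, and the integral by a Riemann sum. This approximates both $\varphi$ and $\varphi'$ uniformly. We may therefore take $\varphi$ in (5.10) to be a finite combination of functions $\tanh(ay+b)$ with rational $a,b$.

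In the symmetric case of (D), replace $\varphi$ by its odd part. This stays in the same span, preserves $E_t\varphi'$, and does not increase the variance in (5.10).

By weak continuity and the moment bound, (5.10) persists in a neighbourhood of $t$. Combine finitely many such functions by a continuous partition of unity. Convexity preserves both inequalities. Then approximate the partition functions uniformly by polynomials. We obtain a finite combination $\Phi$ of the $\Phi_l$ with

$$|E_t\partial_y\Phi(t,y)|<\eta,\qquad \operatorname{Var}_t\{y-\Phi(t,y)\}<v(t)\qquad\text{for all }t. \tag{5.11}$$

The function $\bar\Phi(t)=E_t\Phi(t,y)$ belongs to $C^{p+1}$ in both cases of (D). In the symmetric case it is zero.

Put $Z_j=\Phi(t_j,e_j)-\bar\Phi(t_j)$. Proposition 2.1, (5.2), (5.11) and the law of large numbers give

$$R\{\tilde A_h(Y-Z)\}\le\|(I-A_h)\mu\|^2+h^{-d}\Big\{\nu\int v+o(1)\Big\}. \tag{5.12}$$

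It remains to compare $G$ with $\tilde A_hZ$. Fix $q$ large enough that $\Phi\in\operatorname{span}(\Phi_1,\dots,\Phi_q)$. Below, $C$ is independent of $\eta,\Phi,q$, and $C_\Phi$ is independent of $q$. The $O$ and $o$ terms may depend on all three.

*Step 2: the pilot fit.* Fix a fold $V$, and let $H$ be the submatrix of $\tilde A_h$ with rows in $V$ and columns outside $V$. For large $n$ its absolute row sums are at most $C$ and its absolute column sums at most $C/q$. Hence

$$\|H\|^2\le C/q. \tag{5.13}$$

On each cube of either partition, the polynomial Gram matrix in local coordinates has eigenvalues of order $k$. So $\Pi$, $\Pi^+$ and $L=H(I-\Pi^+)$ have entries $O(1/k)$, with $O(k)$ nonzero entries in each row.

On $V^c$, the pilot error is $\xi=e-\hat e=\Pi e+b$, where $b=(\Pi-I)\mu$. Taylor's theorem and (C) give $\|b\|_\infty=O(h^\beta)=O(k^{-1/2})$. Also

$$E\|\xi\|^2\le\sigma_{\max}^2\operatorname{rank}\Pi+\|b\|^2\le Ch^{-d}.$$

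On each pilot cube, $\Pi e$ is a polynomial whose coefficients are sums of $O(k)$ independent errors with weights $O(1/k)$. The Marcinkiewicz–Zygmund inequality bounds the $r$th moment of its maximum on that cube by $O(k^{-r/2})$. There are $O(h^{-d})$ cubes, so

$$E|\xi_j|^r=O(k^{-r/2}),\qquad E\|\xi\|_\infty^2=O(h^{-2d/r}/k). \tag{5.14}$$

*Step 3: the approximation.* Put $\zeta_j=\Phi(t_j,\hat e_j)-\Phi(t_j,e_j)$ for $j\notin V$. Then

$$(G-\tilde A_hZ)_V=-(\tilde A_h)_{VV}Z_V-H\Pi^+Z_{V^c}+L\bar\Phi+L\zeta.$$

We bound the expected squared norm of each term, summed over the $q$ folds.

The first term contributes at most $C_\Phi h^{-d}/q$, because each row involves at most $Ck/q$ independent centred summands. The second contributes at most $C_\Phi(qh)^{-d}$, by (5.13) and the rank of $\Pi^+$. For the third, continuity of the derivatives of order $p+1$ gives $\|(I-\Pi^+)\bar\Phi\|_\infty=o(h^{p+1})$. Its contribution is $o(nh^{2p+2})=o(h^{-d})$.

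For the last term, write $\partial_y\Phi(t_j,e_j)=a_j+X_j$. Here $|a_j|<\eta$, and the $X_j$ are independent, centred and bounded. Taylor's theorem gives

$$\zeta_j=-a_j\xi_j-X_j\xi_j+O\{\min(|\xi_j|,\xi_j^2)\}.$$

By (5.13), the terms $a_j\xi_j$ contribute at most $C\eta^2h^{-d}$. The remainder is $O(|\xi_j|^{r/2})$, so by (5.14) it contributes $O(nk^{-r/2})=o(h^{-d})$. Finally,

$$\sum_jL_{ij}X_j\xi_j=\sum_jL_{ij}b_jX_j+\sum_jL_{ij}\Pi_{jj}X_je_j+\sum_{j\ne l}L_{ij}\Pi_{jl}X_je_l.$$

Each of these three sums has second moment $O(k^{-2})$. For the first use independence, and for the second the triangle inequality in $L^2$. The third has $O(k^2)$ coefficients of size $O(k^{-2})$, and terms belonging to different unordered pairs $\{j,l\}$ are uncorrelated. Summing over $i$ gives $O(nk^{-2})=o(h^{-d})$.

Altogether,

$$E\|G-\tilde A_hZ\|^2\le\{C\eta^2+C_\Phi/q+o(1)\}h^{-d}.$$

The right side of (5.12) is at most $Ch^{-d}$, since $\|(I-A_h)\mu\|_\infty\le Ch^\beta$. The first assertion now follows from the triangle inequality, on choosing $\eta$ small and then $q$ large.

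For the second assertion, use $G_V=L(Z_{V^c}+\bar\Phi+\zeta)$. Hoeffding's inequality gives $E\|LZ_{V^c}\|_\infty^2=O(\log n/k)$. We also have $\|L\bar\Phi\|_\infty^2=O(1/k)$ and $\|L\zeta\|_\infty=O(\|\xi\|_\infty)$. Apply (5.14), noting that $h^{-1}$ grows at least as a power of $n$. ∎

**Proof of Theorem 2.3.** For large $n$ we have $Q\ge q$, so we may take $g_0=-G$ in (5.5). The last two terms there are $O(Q^3h^{-2d/r})$ and $O(h^{-d}/Q)$. Both are $o(h^{-d})$ by (C). Apply Lemma 5.2 and let $\delta\downarrow0$. ∎

**Proof of Theorem 3.2.** By (3.1), $(B_h-\tilde A_h)Y=(I-\Lambda_h)(I-\tilde A_h)Y$. Its expected squared norm is $O(n\alpha^2)=o(h^{-d})$. Hence

$$R(B_hY-G)=R(\tilde A_hY-G)+o(h^{-d}),\qquad R(B_hY)=O(h^{-d}).$$

Take $g_0=-G$ in (5.9). Since $\lambda\to0$ and $MQ^3=o(h^{-d})$, the remaining terms are $o(h^{-d})$. Lemma 5.2 completes the proof. ∎

### 5.5 Impossibility results

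By Jensen's inequality it suffices to consider nonrandomized estimators. Write $k_l=nh_l^d$ for $l=1,2$.

**Proof of Theorem 4.1.** (a) Write $K^*=P^*K$, where $P^*(x)=P(0)^T(\int PP^TK)^{-1}P(x)$. Since $K$ is maximal at 0,

$$\nu\le K(0)\int(P^*)^2K=K(0)P^*(0)=K^*(0).$$

By (5.2), at least $n/2$ indices $j$ therefore satisfy

$$\|(I-A_{h_1})u_j\|^2=1-2(A_{h_1})_{jj}+\|A_{h_1}u_j\|^2\le1-c/k_1.$$

Take zero errors and $\mu=\pm u_j$. Domination forces

$$\|\hat m(\pm u_j)\|\ge1-(1-c/k_1)^{1/2}\ge c/(2k_1).$$

Next take $\mu=0$. Let each error equal $1$ or $-1$ with probability $1/(2n)$ each, and 0 otherwise. Each outcome $Y=\pm u_j$ has probability at least $1/(6n)$, so $R(\hat m)\ge c'/k_1^2$. On the other hand, $R(A_{h_2}Y)\le C_0/k_2$ by (2.3). Domination thus requires $k_2\le Ck_1^2$, which is the claim.

(b) Take a cube of side $\ell=(h_1h_2)^{1/2}$ at the centre of $[0,1]^d$. It contains $N\asymp n\ell^d$ design points. Let $x\in\mathbb R^n$ be its indicator.

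In the first scenario, $\mu=x$ and the errors vanish. The smoother $A_{h_1}$ reproduces constants and has bounded absolute row sums. Only points within $h_1$ of the boundary of the cube contribute to its risk, so

$$R(A_{h_1}Y)\le CNh_1/\ell=CN(h_1/h_2)^{1/2}.$$

In the second scenario, $\mu=0$ and the errors vanish outside the cube. Inside it they equal 1 with probability $N/(N+1)$ and $-N$ otherwise. They have mean zero and variance $N$, so

$$R(A_{h_2}Y)\le C_0N^2/k_2\le CN(h_1/h_2)^{1/2}.$$

The event $Y=x$ is certain in the first scenario and has probability at least $1/3$ in the second. One of $\|\hat m(x)-x\|^2$ and $\|\hat m(x)\|^2$ is at least $N/4$. Hence $R(\hat m)\ge N/12$ in one of the two scenarios. ∎

**Proof of Proposition 4.2.** By symmetry of the design, $A_h$ is the symmetric circulant stochastic matrix with weights proportional to $K\{l/(nh)\}$. Its eigenvalues are nonnegative because $K$ is positive definite, and they are at most one. The matrix is irreducible, so the eigenvalue one is simple.

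Cohen (1966) proved that, for $Y\sim N(\mu,I)$ and squared error loss, $AY$ is admissible if and only if $A$ is symmetric with eigenvalues in $[0,1]$, at most two of which equal one. So $A_hY$ is admissible. If $\hat m$ differed from it on a set of positive measure, strict convexity would make $(\hat m+A_hY)/2$ strictly better, a contradiction. ∎

## 6 Discussion

For the kernel used by Kai et al. (2010), Fisher efficiency need not cost any risk relative to local polynomial regression under (A) and (2.1). Symmetry and smoothness affect how much is gained, and the guarantee against loss does not depend on them. Under (3.4), choosing the bandwidth from a grid is free as well.

The results have the following limits.

- **The loss.** We treat squared error summed over the design points. We prove no finite-sample domination at a single point or for derivatives. In particular, the pointwise theory of Young et al. (2026) does not follow from ours.

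- **The constants.** They are not optimized. The margin $c_0$ supplied by the proof is small, and very large samples may be needed before (2.1) and (3.4) hold or the efficiency gain is visible. We make no claim about performance at moderate sample sizes.

- **Cases left open.** We do not treat a continuum of bandwidths, infinite error variance, or positive definite kernels on a domain with boundary.

## References

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* 46, 30–59.

Bellec, P. C. & Yang, D. (2020). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. *Proc. 37th International Conference on Machine Learning*.

Breiman, L. (1996). Stacked regressions. *Machine Learning* 24, 49–64.

Cline, D. B. H. (1988). Admissible kernel estimators of a multivariate density. *Ann. Statist.* 16, 1421–1427.

Cohen, A. (1966). All admissible linear estimates of the mean vector. *Ann. Math. Statist.* 37, 458–463.

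Fan, J. & Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications*. London: Chapman & Hall.

Hansen, B. E. & Racine, J. S. (2012). Jackknife model averaging. *J. Econometrics* 167, 38–46.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

Jin, S., Su, L. & Xiao, Z. (2015). Adaptive nonparametric regression with conditional heteroskedasticity. *Econometric Theory* 31, 1153–1191.

Kai, B., Li, R. & Zou, H. (2010). Local composite quantile regression smoothing: an efficient and safe alternative to local polynomial regression. *J. R. Statist. Soc. B* 72, 49–69.

Linton, O. & Xiao, Z. (2007). A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory* 23, 371–413.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* 14, 1139–1151.

Young, E. H., Shah, R. D. & Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.

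Zhao, Z. & Xiao, Z. (2014). Efficient regressions via optimally combining quantile information. *Econometric Theory* 30, 1272–1314.
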